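# Optimal Tensor Network Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which tensor network formats admit a norm-preserving random projection when the cores may have any joint distribution. We show that every Johnson–Lindenstrauss (JL) matrix on a tensor product of large modes satisfies an inequality involving the ranks of all its unfoldings. The classical lower bound on the embedding dimension is its one-mode case. The inequality is sharp in every format whose cores each carry an input mode: if any distribution has the JL property at a fixed confidence level, then so do independent Rademacher cores, once the dimensions along a spanning tree are multiplied by an absolute constant. Gaussian cores also match the lower tail at every confidence level. For tensor train (TT) matrices no enlargement is needed, and the optimal embedding dimension at order $d$, TT-rank $r$ and distortion $\varepsilon$ is $\Theta(\varepsilon^{-2})\big(1+\Theta(d)/(\varepsilon r)^2\big)^{d-1}$. The proof rests on an additive refinement of the noncommutative Khintchine inequality for the nuclear norm.

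## 1 Introduction

Dimension reduction replaces high-dimensional data by a short summary with nearly the same geometry. Its simplest form is the random projection $x\mapsto Rx$ with $R\in\mathbb R^{M\times N}$. The matrix $R$ has the $(\varepsilon,\delta)$-JL property if

$$\mathbb P\big(\big|\|Rx\|_2^2-1\big|>\varepsilon\big)\le\delta\qquad\text{for every unit vector }x. \tag{1}$$

Put $\tau=\varepsilon^2/\log(1/\delta)$. Independent Gaussian or Rademacher entries achieve (1) with $M=O(1/\tau)$ [1, 2]. No distribution does better when $N\gtrsim1/\tau$ [3, 4].

For tensor data, $N=n_1\cdots n_d$ is too large for $R$ to be stored, so $R$ is assembled from small cores. Sun et al. [5] used Khatri–Rao products, Rakhshan and Rabusseau [6, 7] used rows in the TT-format [8], and Ahle et al. [9] used trees. Feng et al. [10] proposed the tensor train random projection (TTRP), where $R$ itself is a TT matrix of rank one. They observed that Rademacher entries minimize their variance bound, and they compared TT-ranks numerically. It was then shown in [7] that a Gaussian TT matrix of fixed rank need not have vanishing variance as $M$ grows.

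More recently, Ma and Solomonik [11] gave a sufficient condition for Gaussian networks on general graphs. Cazeaux et al. [12] analyzed stacked tensor trains. Camaño et al. [13] showed that Gaussian TT vectors behave like unstructured ones when the rank is of order $d$, and not below; see also [14]. These works analyze particular distributions. Among lower bounds for arbitrary distributions, the closest that we know is due to Meyer, Swartworth and Woodruff [15]. It treats measurements by Kronecker vectors under a conditioning assumption, and allows adaptive algorithms.

The question behind [10] therefore remains: *what accuracy does a given format allow, and can orthogonalized, dependent or otherwise designed cores beat independent signs?* Our answer has three parts.

First, we prove a lower bound that does not refer to a format. If $R$ satisfies (1) and $\sum_k1/n_k\le\tau$, then with constant probability

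$$\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}\frac{24^{-b_T(S)}}{\operatorname{rank}\mathcal R_{[S]}}\le C_0\,\frac{\varepsilon^2}{\log(1/\delta)}. \tag{2}$$

Here $\mathcal R_{[S]}$ is the unfolding that separates the input modes in $S$ from all other indices, $T$ is any tree on $\{0,\dots,d\}$, and $b_T(S)$ counts the edges of $T$ leaving $S$ (Theorem 5). For $d=1$ this is the bound of [3, 4].

Second, we show that independent cores attain (2), up to a constant factor in the dimensions along $T$. They are thus optimal among all distributions, in every format whose cores each carry an input mode (Theorem 6).

Third, we settle the format of [10] for all ranks and output shapes. We obtain an explicit criterion and the optimal trade-off between $M$ and the TT-rank (Theorem 7 and Corollary 8).

Section 2 describes the formats. Section 3 contains the general theorems, and Section 4 applies them. Section 5 concludes and states the limits of the results.

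## 2 Tensor network format

Write $[d]=\{1,\dots,d\}$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A standard complex Gaussian variable is circularly symmetric with $\mathbb E|g|^2=1$. We view $R\in\mathbb R^{M\times N}$ as a tensor $\mathcal R(i,j_1,\dots,j_d)$ and call the row index $i$ mode $0$. For $S\subseteq[d]$, the columns of the unfolding $\mathcal R_{[S]}$ are indexed by the modes in $S$, and its rows by all other modes.

### 2.1 Tensor network decomposition

A *format* $G$ is a finite list of edges $e\subseteq\{0,\dots,d\}$ with $|e|\ge2$, each with an integer dimension $r_e\ge1$. Edges containing $0$ are output edges, and $M=\prod_{e\ni0}r_e$. A matrix is in the format $G$ if

$$\mathcal R(i,j_1,\dots,j_d)=\sum_{\alpha}\prod_{k=1}^d\mathcal R_k\big(j_k,(\alpha_e)_{e\ni k}\big) \tag{3}$$

for some real cores $\mathcal R_k$. The sum runs over all $\alpha\in\prod_e[r_e]$ with $(\alpha_e)_{e\ni0}=i$.

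A TT matrix has edges $\{k,k+1\}$ of dimension $r_k$ and edges $\{0,k\}$ of dimension $m_k$. A Khatri–Rao product has the single edge $\{0,\dots,d\}$, and adding the edges $\{k,k+1\}$ to it gives rows in the TT-format. Tensor rings, grids, stacked trains and sums of Kronecker products are also of the form (3).

### 2.2 Cuts and spanning trees

Let $c_G(S)$ be the product of the dimensions of the edges that meet both $S$ and $\{0,\dots,d\}\setminus S$. Once the indices on these edges are fixed, the sum (3) factorizes across $S$. Hence

$$\operatorname{rank}\mathcal R_{[S]}\le c_G(S). \tag{4}$$

For a tree $T$ on $\{0,\dots,d\}$ and a positive function $c$ on the nonempty subsets of $[d]$, define

$$V_T(c)=\sum_{\emptyset\ne S\subseteq[d]}\frac{24^{-b_T(S)}}{c(S)}.$$

The format $G\oplus KT$ is obtained by adding the $d$ edges of $T$ to $G$, each with dimension $K$. If the edges of $T$ already belong to $G$, this only multiplies their dimensions by $K$. If $T$ is the path $0,1,\dots,d$, then $M$ grows by the factor $K$ and each core by at most $K^2$.

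## 3 Tensor network random projection

Throughout, $0<\varepsilon\le1/4$, $0<\delta\le1/100$ and $\tau=\varepsilon^2/\log(1/\delta)$.

**Definition 1.** A random real matrix $R$ is an *$(\varepsilon,\delta)$-projection* if every real unit vector $x$ satisfies

$$\mathbb P\big(\|Rx\|_2^2<1-\varepsilon\big)\le\delta,\qquad\mathbb P\big(\|Rx\|_2^2>1+\varepsilon\big)\le\tfrac1{100}.$$

Every $(\varepsilon,\delta)$-JL matrix is an $(\varepsilon,\delta)$-projection. Conversely, an $(\varepsilon,\delta)$-projection is $(\varepsilon,1/50)$-JL.

**Definition 2.** The Rademacher (Gaussian) *tensor network random projection* (TNRP) in a format is the matrix (3) with independent Rademacher (standard real Gaussian) core entries, multiplied by $\prod_er_e^{-1/2}$.

### 3.1 Independent cores

Moments of Gaussian networks are known to be partition functions of spin models [16]; for tensor trains see [12, 13]. The next proof combines this with the random-cluster representation [17].

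**Theorem 1.** *Let $R$ be a Rademacher or Gaussian TNRP in a format $H$, and let $\|x\|_2=1$. Then $\mathbb E\|Rx\|_2^2=1$ and*

$$\mathbb E\|Rx\|_2^4\le Z(H):=\sum_\sigma\ \prod_{e:\ \sigma\text{ is not constant on }e}r_e^{-1}, \tag{5}$$

*where $\sigma$ ranges over the maps $\{0,\dots,d\}\to\{0,1,2\}$ with $\sigma(0)=0$. If $H=G\oplus KT$ and $K\ge48$, then*

$$\operatorname{Var}\big(\|Rx\|_2^2\big)\le\frac{48}K\,V_T(c_G).$$

*Proof.* In the expansion of $\mathbb E\|Rx\|_2^2$, only terms whose two copies of all indices agree survive. This gives the mean.

Each mixed moment of independent signs lies between $0$ and the corresponding Gaussian moment. After replacing $x$ by its entrywise absolute value, it therefore suffices to prove (5) for Gaussian cores.

Wick's formula assigns to each core $k$ one of the three pairings $\sigma(k)$ of the four copies of $R$. The squared norms impose a fixed pairing $\sigma(0)=0$ on the output. The four copies of $\alpha_e$ have $r_e^2$ admissible values if $\sigma$ is constant on $e$, and $r_e$ values otherwise. After normalization, this is the weight in (5). Group the input modes into three indices $a,b,c$ according to $\sigma$. The remaining sum is

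$$\sum x(a,b,c)\,x(a,b',c')\,x(a',b,c')\,x(a',b',c)=\sum\rho(bc,b'c')\,\rho(bc',b'c)\le\|\rho\|_F^2\le1,$$

where $\rho(bc,b'c')=\sum_ax(a,b,c)x(a,b',c')$ is positive semidefinite with trace one. This proves (5).

Now let $H=G\oplus KT$. Every nonzero $\sigma$ is nonconstant on some edge of $T$, so

$$Z(G\oplus KT)-1\le\frac{48}K\big(Z(G\oplus48T)-1\big).$$

Delete each edge $e$ of $G$ with probability $1/r_e$ and each edge of $T$ with probability $\theta$, independently. Let $\kappa_\theta$ be the number of connected components not containing $0$. Counting the labelings that are constant on components gives

$$\mathbb E\,2^{\kappa_{1/24}}=1+V_T(c_G),\qquad\mathbb E\,3^{\kappa_{1/48}}=Z(G\oplus48T).$$

We can pass from $\theta=1/24$ to $\theta=1/48$ by restoring each deleted edge of $T$ with probability $1/2$. Since $T$ is connected, some $\kappa=\kappa_{1/24}$ of its deleted edges join the $\kappa+1$ components into a tree. Conditionally on the first stage, $\kappa_{1/48}$ is thus at most a $\mathrm{Binomial}(\kappa,1/2)$ variable $B$. As $\mathbb E3^B=2^\kappa$, we get $Z(G\oplus48T)\le1+V_T(c_G)$. ∎

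For Gaussian cores, the variance controls the whole lower tail with no dependence on $d$. The following statement is in the spirit of Janson's inequality [18], with convexity in place of monotonicity.

**Theorem 2.** *Let $f$ be a multilinear map into a Euclidean space, let $g_1,\dots,g_d$ be independent standard real Gaussian vectors, and put $F=\|f(g_1,\dots,g_d)\|_2^2$. Then, for $s>0$,*

$$\mathbb P(F\le\mathbb EF-s)\le\exp\Big(-\frac{s^2}{2\operatorname{Var}F}\Big).$$

*Proof.* For $t\ge0$, let $\mathbb E_t$ denote expectation under the law with density proportional to $e^{-tF}$. Under this law, $g_k$ given the other vectors is centered Gaussian with covariance at most $I$.

Let $\Psi$ have polynomial growth and be convex in each vector separately. By Jensen's inequality, integrating out $g_k$ against the standard Gaussian law does not decrease $\mathbb E_t\Psi$. It also preserves separate convexity. Doing so for every $k$ yields $\mathbb E_t\Psi\le\mathbb E\Psi$.

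We have $F_k:=\mathbb E[F\mid g_1,\dots,g_k]=\|L_kg_k\|_2^2$ and $F_{k-1}=\|L_k\|_F^2$, where the matrix $L_k$ is multilinear in $g_1,\dots,g_{k-1}$. The conditional variance $v_k=2\operatorname{tr}(L_k^{\mathsf T}L_k)^2$ is twice the fourth power of a Schatten norm of $L_k$, so it is separately convex. Also $\sum_k\mathbb Ev_k=\operatorname{Var}F$.

The bound $e^u(1+2u)^{-1/2}\le e^{u^2}$ for $u\ge0$ gives

$$\mathbb E\big[e^{-t(F_k-F_{k-1})}\mid g_1,\dots,g_{k-1}\big]\le e^{t^2v_k/2}.$$

Therefore

$$1\ge\mathbb E\,e^{-t(F-\mathbb EF)-\frac{t^2}2\sum v_k}=\mathbb E\,e^{-t(F-\mathbb EF)}\cdot\mathbb E_t\,e^{-\frac{t^2}2\sum v_k}\ge\mathbb E\,e^{-t(F-\mathbb EF)}\cdot e^{-\frac{t^2}2\operatorname{Var}F}.$$

The last step uses Jensen's inequality and $\mathbb E_tv_k\le\mathbb Ev_k$. Chernoff's bound completes the proof. ∎

### 3.2 Arbitrary cores

A lower bound on the variance cannot prove (2), because the variance may come from rare events (Appendix A). We track nuclear norms instead.

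In the notation below, the upper half of the noncommutative Khintchine inequality [19, 20] gives $\mathbb E\|X\|_*\le\min(a,b)$. We need the two terms to *add*, with coefficient exactly one on the first, so that the estimate can be iterated $d$ times.

**Proposition 3.** *Let $A_1,\dots,A_n$ be complex matrices of the same size, not all zero. Let $X=\sum_ig_iA_i$ with independent standard complex Gaussian $g_i$, and put*

$$a=\operatorname{tr}\Big(\sum_iA_iA_i^*\Big)^{1/2},\qquad b=\operatorname{tr}\Big(\sum_iA_i^*A_i\Big)^{1/2}.$$

*Then*

$$\big(\mathbb E\|X\|_*\big)^{-2}\ge a^{-2}+\tfrac1{24}\,b^{-2},$$

*and the same holds with $a$ and $b$ exchanged.*

*Proof.* **Step 1: flat row covariance.** Let $Y=\sum_ig_iY_i$ with $\sum_iY_iY_i^*=I_\ell$. Put $\Gamma=\sum_iY_i^*Y_i$, $D=(I+\Gamma)^{-1}$ and $h=\operatorname{tr}\Gamma^2D$. We claim that

$$\mathbb E\|Y\|_*\le\ell-h/12. \tag{6}$$

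Let $\Sigma=(YY^*)^{1/2}$ and $\xi_{ij}=g_i\bar g_j-\delta_{ij}$, and define the Hermitian matrices

$$\Delta=\Sigma^2-I=\sum_{i,j}\xi_{ij}Y_iY_j^*,\qquad H=\sum_{i,j}\xi_{ij}Y_iDY_j^*.$$

Wick's formula gives

$$\mathbb E\,\xi_{ij}\xi_{kl}=\delta_{il}\delta_{jk},\qquad\mathbb E\,\xi_{ij}\xi_{kl}\xi_{uv}=\delta_{jk}\delta_{lu}\delta_{vi}+\delta_{il}\delta_{kv}\delta_{uj}.$$

Consequently $\mathbb E\operatorname{tr}H\Delta=h$ and $\mathbb E\|H\|_F^2=\operatorname{tr}\Gamma^2D^2\le h$. With $Z_{ijk}=Y_iDY_j^*Y_k$, we also obtain

$$\mathbb E\operatorname{tr}H\Delta H=\operatorname{tr}\Gamma^3D^2+\sum_{i,j,k}\operatorname{tr}Z_{ijk}Z_{kji}^*.$$

By Cauchy–Schwarz and $\sum_kY_kY_k^*=I$, the last sum is at most $\sum\|Z_{ijk}\|_F^2=\operatorname{tr}\Gamma^2D^2$. Hence

$$\mathbb E\|H\Sigma\|_F^2=\mathbb E\operatorname{tr}H(I+\Delta)H\le\operatorname{tr}\Gamma^2D^2(2I+\Gamma)\le2h.$$

It follows that

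$$h=\mathbb E\operatorname{tr}\big[H(\Sigma+I)(\Sigma-I)\big]\le(\sqrt2+1)\sqrt h\,\big(\mathbb E\|\Sigma-I\|_F^2\big)^{1/2}.$$

Since $\mathbb E\|\Sigma-I\|_F^2=2(\ell-\mathbb E\|Y\|_*)$ and $2(\sqrt2+1)^2<12$, this proves (6).

**Step 2: decomposition into flat layers.** Let $P=(\sum A_iA_i^*)^{1/2}$ and $Q=(\sum A_i^*A_i)^{1/2}$. After restricting to their ranges and changing bases, we may assume $P=\operatorname{diag}(p_u)$ and $Q=\operatorname{diag}(q_v)$ with positive entries.

Put $\theta=2a/b$. For $t>0$, let $E_t$ and $E'_t$ be the coordinate projections onto $\{u:p_u>t\}$ and $\{v:q_v>\theta t\}$. Then

$$X=\int_0^\infty Y^{(t)}\,dt,\qquad Y^{(t)}=E_tP^{-1}X,\qquad\mathbb E\,Y^{(t)}Y^{(t)*}=E_t.$$

Step 1 applies to $Y^{(t)}$ on the range of $E_t$; denote its quantities by $\Gamma_t$ and $h_t$. Since $\int\operatorname{tr}E_t\,dt=a$, the triangle inequality gives

$$\mathbb E\|X\|_*\le a-\frac1{12}\int h_t\,dt. \tag{7}$$

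Let $\mu_t=\operatorname{tr}E'_t\Gamma_t$ and $\mu=\int\mu_t\,dt$. Cauchy–Schwarz gives

$$\mu_t\le\|(I+\Gamma_t)^{1/2}E'_t\|_F\,\|(I+\Gamma_t)^{-1/2}\Gamma_t\|_F=(\operatorname{tr}E'_t+\mu_t)^{1/2}h_t^{1/2}.$$

As $\int\operatorname{tr}E'_t\,dt=b/\theta$, a second application gives $\int h_t\,dt\ge\mu^2/(b/\theta+\mu)$.

To bound $\mu$, set $\omega_{uv}=\sum_i|A_i(u,v)|^2$. Its row sums are $p_u^2$ and its column sums are $q_v^2$. The inequality $q/(\theta p^2)+\theta/(4q)\ge1/p$ shows that

$$\mu=\sum_{u,v}\omega_{uv}\min\Big(\frac1{p_u},\frac{q_v}{\theta p_u^2}\Big)\ge\sum_{u,v}\omega_{uv}\Big(\frac1{p_u}-\frac\theta{4q_v}\Big)=a-\frac{\theta b}4=\frac a2.$$

Thus $\int h_t\,dt\ge a^3/(2(a^2+b^2))$.

If $a\le b$, then (7) yields $\mathbb E\|X\|_*\le a\big(1-a^2/(48b^2)\big)$. Therefore

$$(\mathbb E\|X\|_*)^{-2}\ge a^{-2}+\tfrac1{24}b^{-2}\ge b^{-2}+\tfrac1{24}a^{-2}.$$

If $a>b$, apply this to $X^*$. ∎

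We now iterate along a tree. Root $T$ at $0$, and number the modes so that the parent of $k$ satisfies $\pi(k)<k$. Let $\mathcal A\ne0$ be a tensor with modes $0,\dots,d$, and suppose $\operatorname{rank}\mathcal A_{[S]}\le c(S)$ for all $S\subseteq[d]$.

Let $g_k\in\mathbb C^{n_k}$ be independent standard complex Gaussian vectors. Call $x_d,\dots,x_1$ *admissible* if $x_k=B_kg_k$, where $B_k$ is invertible, has operator norm at most one, and is a measurable function of $x_{k+1},\dots,x_d$. Let $\mathcal A^{(k)}$ be the contraction of $\mathcal A$ with $x_{k+1},\dots,x_d$, and put

$$C_k=\mathcal A^{(k)}_{[\{k\}]},\qquad V_k=\sum_{S:\ \min S=k}\frac{24^{1-b_T(S)}}{c(S)}.$$

Note that $\sum_kV_k=24V_T(c)$.

**Proposition 4.** *For admissible vectors and every $k\in[d]$, we have $\mathbb E\|C_k\|_*\le\|\mathcal A\|_F\,V_k^{-1/2}$.*

*Proof.* Assume $\|\mathcal A\|_F=1$. For $U\subseteq[j]$, set $z_j(U)=\big(\mathbb E\|\mathcal A^{(j)}_{[U]}\|_*\big)^{-2}$. Let $b_j(S)$ count the indices $l>j$ for which exactly one of $l,\pi(l)$ lies in $S$. We show by downward induction on $j$ that

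$$z_j(U)\ge\sum_{S:\ S\cap[j]=U}\frac{24^{-b_j(S)}}{c(S)}. \tag{8}$$

For $j=d$, this follows from $\|A\|_*^2\le\operatorname{rank}(A)\|A\|_F^2$.

Let $U\subseteq[j-1]$, and condition on $x_{j+1},\dots,x_d$. Then $\mathcal A^{(j-1)}_{[U]}=\sum_ix_j(i)A_i$, where the $A_i$ are slices of $\mathcal A^{(j)}$. Stacking these slices vertically gives $\mathcal A^{(j)}_{[U]}$, and placing them side by side gives $\mathcal A^{(j)}_{[U\cup\{j\}]}$. The nuclear norms of these two matrices are the numbers $b$ and $a$ of Proposition 3. Absorbing $B_j$ into the slices cannot increase either norm.

Exactly one of $U$ and $U\cup\{j\}$ puts $j$ on the same side as $\pi(j)$. Call it $U'$, and call the other $U''$. The function $(a,b)\mapsto(a^{-2}+b^{-2}/24)^{-1/2}$ is increasing and concave, being a multiple of a weighted power mean of exponent $-2$. Proposition 3 and Jensen's inequality therefore give

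$$z_{j-1}(U)\ge z_j(U')+\tfrac1{24}\,z_j(U'').$$

This proves (8) for $j-1$. Finally take $j=k$ and $U=\{k\}$, for which $b_k(S)=b_T(S)-1$. ∎

Proposition 4 says that mode $k$ acts mainly through $O(1/V_k)$ directions. Shrinking the input in these directions changes its law little, but reduces the output noticeably. Fluctuation lower bounds by such perturbations are developed in general by Chatterjee [21].

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $R$ be any $(\varepsilon,\delta)$-projection on $\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$, where $\sum_k1/n_k\le\tau$. Then, with probability at least $1/8$, inequality (2) holds simultaneously for all trees $T$.*

*Proof.* **Step 1: fixing a realization.** Let $g=N^{-1/2}g_1\otimes\dots\otimes g_d$ be independent of $R$, with standard complex Gaussian factors, and let $y=Rg$. The variable $\|g\|_2^2$ has mean one and variance $\prod_k(1+1/n_k)-1\le2\tau$. Theorem 2, applied over the reals, and Chebyshev's inequality give

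$$\mathbb P(\|g\|_2^2<1-2\varepsilon)\le\delta,\qquad\mathbb P(\|g\|_2^2>1+7\varepsilon)\le\tfrac1{100}.$$

Apply Definition 1 to the real and imaginary parts of $g$. With $\alpha=1-2\varepsilon\ge1/2$ and $\eta=6\varepsilon$, we obtain

$$\mathbb P(\|y\|_2<\alpha)\le3\delta,\qquad\mathbb P(\|y\|_2>\alpha+\eta)\le\tfrac3{100}.$$

For a uniform sign vector $\zeta\in\mathbb R^N$, we have $\mathbb E_\zeta\|R\zeta\|_2^4\le3\|R\|_F^4$. By the Paley–Zygmund inequality, $\|R\|_F^2>4N$ forces $\mathbb P_\zeta(\|R\zeta\|_2^2>2N)\ge1/12$. Definition 1 thus implies $\mathbb P(\|R\|_F^2>4N)\le12/100$.

By Markov's inequality, with probability at least $1-0.12-0.5-0.24>1/8$, the tensor $\mathcal A=\mathcal R/\sqrt N$ satisfies

$$\|\mathcal A\|_F\le2,\qquad\mathbb P_g(\|y\|_2<\alpha)\le6\delta,\qquad\mathbb P_g(\|y\|_2>\alpha+\eta)\le\tfrac18. \tag{9}$$

Fix such an $\mathcal A$ and a tree $T$, and put $c(S)=\operatorname{rank}\mathcal A_{[S]}$. From now on, probabilities refer only to $g_1,\dots,g_d$.

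**Step 2: choosing the directions.** Proposition 4 with $B_k=I$ gives

$$0.47\le\mathbb E\|y\|_2\le\mathbb E\|C_k\|_F\le2V_k^{-1/2},$$

so $V_k\le20$. Define

$$D_k=\min\big(n_k,\lceil48^2/V_k\rceil\big),\qquad W=\sum_k\frac1{D_k}\ge\sum_k\frac{V_k}{48^2+20}\ge\frac{V_T(c)}{100}. \tag{10}$$

Let $\Pi_k$ be the orthogonal projection onto $D_k$ leading eigenvectors of $C_k^*C_k$, chosen as a measurable function of $x_{k+1},\dots,x_d$. Ordering the singular values gives $\|C_k(I-\Pi_k)\|_F\le D_k^{-1/2}\|C_k\|_*$, and the left side vanishes if $D_k=n_k$. By Proposition 4, all admissible vectors satisfy

$$\mathbb E\|C_k(I-\Pi_k)\|_F\le\tfrac1{24}. \tag{11}$$

**Step 3: shrinking one mode at a time.** Put $t_*=50\eta$. Split $[0,t_*]$ into consecutive intervals $I_d,I_{d-1},\dots,I_1$, where $I_k$ has length $t_*/(WD_k)$. Let $s_k(t)$ be the length of $I_k\cap[0,t]$. For $k=d,\dots,1$, define

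$$x_k(t)=(I-\Pi_k)g_k+e^{-s_k(t)}\Pi_kg_k,$$

where $\Pi_k$ is computed from $x_{k+1}(t),\dots,x_d(t)$. These vectors are admissible for each $t$. Let $y(t)$ be their contraction with $\mathcal A$, so that $y(0)=y$.

While $t\in I_k$, the vectors with index above $k$ do not change, and those with index below $k$ equal their $g_j$. Thus $y(t)$ is continuous, and inside $I_k$

$$y'(t)=-y(t)+w(t),$$

where $w(t)$ is the same contraction with $x_k$ replaced by $(I-\Pi_k)g_k$. Integrating $\|w(t)\|_2^2$ over $g_1,\dots,g_k$ gives $\|C_k(I-\Pi_k)\|_F^2$. Hence (11) implies

$$\frac d{dt}\|y(t)\|_2\le-\|y(t)\|_2+\|w(t)\|_2,\qquad\mathbb E\|w(t)\|_2\le\tfrac1{24}. \tag{12}$$

Let $\Lambda_t$ be the density of $(x_1(t),\dots,x_d(t))$ relative to the standard Gaussian law. Integrating over $x_1$, then $x_2$, and so on, gives

$$\mathbb E\Lambda_t^2=\prod_k\big[e^{-2s_k}(2-e^{-2s_k})\big]^{-D_k}\le\exp\Big(4\sum_kD_ks_k^2\Big)\le\exp(4t_*^2/W).$$

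Here we used that $2s-\log(2-e^{-2s})$ vanishes at $0$ and has derivative at most $8s$.

**Step 4: the contradiction.** Suppose that $\exp(4t_*^2/W)\le1/(24\delta)$. By (9) and Cauchy–Schwarz,

$$\mathbb P(\|y(t)\|_2<\alpha)\le\tfrac12\qquad\text{for all }t\le t_*.$$

Let $\phi$ equal $0$ below $\alpha$, equal $1$ above $\alpha+8\eta$, and be linear in between. The function $m(t)=\mathbb E\phi(\|y(t)\|_2)$ is absolutely continuous, and $m(0)\le1/4$ by (9).

Whenever $m(t)\le1/3$, the event $\alpha\le\|y(t)\|_2\le\alpha+8\eta$ has probability at least $1-1/2-1/3=1/6$. For almost every such $t$, (12) gives

$$m'(t)\le\frac1{8\eta}\Big(-\frac\alpha6+\frac1{24}\Big)\le-\frac1{192\eta}.$$

So $m$ never reaches $1/3$, and $m(t_*)\le1/4-50/192<0$. This is impossible.

Therefore $4t_*^2/W>\log(1/(24\delta))\ge0.3\log(1/\delta)$. Since $t_*=300\varepsilon$, (10) gives $V_T(c)\le C_0\tau$ with $C_0=2\cdot10^8$. ∎

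The hypothesis on the mode sizes is necessary up to a constant. The identity matrix is an $(\varepsilon,\delta)$-projection for all parameters, and when $T$ is a path, its singletons contribute at least $24^{-2}\sum_k1/n_k$ to (2). For small modes, the theorem can be applied after merging them into groups. Appendix A shows that $24$ cannot be replaced by $1$.

The two directions now combine.

**Theorem 6.** *There is an absolute constant $K$ with the following property. Let $\sum_k1/n_k\le\tau$, and suppose that some distribution on matrices in the format $G$ is an $(\varepsilon,\delta)$-projection. Then, for every tree $T$:*

1. *the Rademacher and Gaussian TNRPs in the format $G\oplus KT$ have variance at most $\tau/100$ on every unit vector, and are $(\varepsilon,1/100)$-JL;*
2. *the Gaussian TNRP in that format is an $(\varepsilon,\delta)$-projection.*

*Proof.* Theorem 5 and (4) give $V_T(c_G)\le C_0\tau$. Take $K=4800C_0$ in Theorem 1. Part 1 follows by Chebyshev's inequality. Part 2 follows from Theorem 2, because $Rx$ is multilinear in the cores. ∎

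Thus $V_T(c_G)\le C_0\tau$ is necessary for the format $G$ to carry an $(\varepsilon,\delta)$-projection, and sufficient for $G\oplus KT$ to carry one.

## 4 Examples and comparisons

We assume $\sum_k1/n_k\le\tau$ and $d\ge2$, and take $T$ to be the path $0,1,\dots,d$. The letters $c$ and $C$ denote positive absolute constants.

### 4.1 Effect of the TT-ranks

For a TT matrix with output sizes $m_k$ and ranks $r_k$, where $r_0=r_d=1$, define

$$J=\sum_{1\le a\le b\le d}\frac1{r_{a-1}\,m_a\cdots m_b\,r_b}.$$

In this case independent cores are optimal without any change of format.

**Theorem 7.** *If a TT-format carries an $(\varepsilon,\delta)$-projection, then $J\le576C_0\tau$. Conversely, if $J\le1/7$, the Rademacher and Gaussian TNRPs in the same format have variance at most $14J$ on every unit vector.*

*Proof.* Intervals have $b_T\le2$, so the first claim follows from Theorem 5 and (4).

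For the second, put $u_0=0$ and $u_k=\sum_{a\le k}(r_{a-1}m_a\cdots m_k)^{-1}$. Then

$$m_ku_k=u_{k-1}+\frac1{r_{k-1}},\qquad J=\sum_{k=1}^d\frac{u_k}{r_k}. \tag{13}$$

In the expansion of $u_k^2$, the cross term indexed by $a<a'$ is at most the term of $J$ indexed by $[a,a'-1]$. Hence $u_k^2\le u_k+2J$, and $u_k\le2$.

The weight in (5) factorizes over the maximal intervals on which $\sigma\ne0$. Summed over its labelings, an interval $[a,b]$ has weight

$$\frac{2\prod_{k=a}^{b-1}(1+1/r_k)}{r_{a-1}m_a\cdots m_br_b}.$$

If $\tilde J$ is the sum of these weights over all intervals, then $Z\le e^{\tilde J}$. As in (13), $\tilde J=\sum_k\tilde u_k/r_k$, where

$$\tilde u_0=0,\qquad m_k\tilde u_k=\tilde u_{k-1}+\frac{2+\tilde u_{k-1}}{r_{k-1}}.$$

Suppose $\tilde u_l\le5$ for all $l<k$. Comparing the two recursions gives $\tilde u_l\le7u_l$ for $l\le k$, and

$$\tilde u_k\le2u_k+\sum_{l<k}\frac{\tilde u_l}{r_l}\le4+7J\le5.$$

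By induction, $\tilde J\le7J\le1$. Hence $Z-1\le14J$. ∎

**Corollary 8.** *Let $M^*$ be the least embedding dimension of an $(\varepsilon,\delta)$-projection in a TT-format with ranks at most $r$. Then*

$$\frac c\tau\Big(1+\frac{c(d-1)}{\tau r^2}\Big)^{d-1}\le M^*\le\frac C\tau\Big(1+\frac{C(d-1)}{\tau r^2}\Big)^{d-1}.$$

*Gaussian cores attain the upper bound, and so do Rademacher cores when $\delta=1/100$.*

*Proof.* Put $q=d-1$ and $J_k=u_k/r_k$. Multiplying the relations (13) gives the identity

$$M=\frac1{J_d}\prod_{k=1}^q\Big(1+\frac1{r_k^2J_k}\Big). \tag{14}$$

Since $\sum_kJ_k=J$ and $x\mapsto\log(1+1/(r^2x))$ is convex and decreasing, we have $M\ge J^{-1}\big(1+q/(r^2J)\big)^q$. Theorem 7 gives the lower bound.

For the upper bound, let $J_0=\tau/1400$ and $\lambda=q/(r^2J_0)$. By Theorems 2 and 7 and Chebyshev's inequality, it suffices to find a format with $J\le J_0$ and $M\le8J_0^{-1}(1+12\lambda)^q$.

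First suppose that $u^*:=rJ_0/(2q)\le2$. Take all internal ranks equal to $r$. For $k\le q$, let $m_k$ be the least positive integer for which $u_k\le u^*$. Let $m_d$ be the least for which $u_d\le J_0/2$. Then $J\le J_0$.

We have $u_k\ge u^*/2$ for all $k\le q$. This follows from minimality if $m_k\ge2$, and from (13) and induction if $m_k=1$. By (14), $M\le(1+4\lambda)^q/u_d$.

If $m_d\ge2$, then $u_d\ge J_0/4$. Otherwise $u_d\ge u^*/2+1/r$, which gives both

$$J_0/u_d\le\sqrt{qJ_0}\le2^q\qquad\text{and}\qquad J_0/u_d\le4q/r\le1+4q\lambda\le(1+4\lambda)^q.$$

Since $(1+4\lambda)\min(2,1+4\lambda)\le1+12\lambda$, in both cases $M\le4J_0^{-1}(1+12\lambda)^q$.

If $u^*>2$, use the smaller rank $\lfloor4q/J_0\rfloor$. The bound just proved becomes $M\le4e^{3J_0}/J_0\le8/J_0$. ∎

Table 1 lists special cases. Every entry is optimal over all distributions of the cores.

**Table 1.** Optimal parameters of $(\varepsilon,\delta)$-projections in the TT-format.

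| Constraint | TT-rank | Embedding dimension |
|---|---|---|
| Rank one, as in [10] | $1$ | $\big(\Theta(d/\tau)\big)^d$ |
| Whole output on one end core, as in [11, 12] | $\Theta(d/\tau)$ | $\Theta(1/\tau)$ |
| Output split between the two end cores | $\Theta(d/\sqrt\tau)$ | $\Theta(1/\tau)$ |
| Any output shape, $M\le e^L/\tau$ with $C\le L\le d$ | $\Theta(d/\sqrt{\tau L})$ | at most $e^L/\tau$ |

The second row uses $J\ge(d-1)/r$. It shows that the rank $O(d\varepsilon^{-2}\log(1/\delta))$ in [11, 12] cannot be improved by any choice of cores for that output shape. The third row uses $J\le(1/m+d/r)^2$ when $m_1=m_d=m$. At fixed confidence, splitting the output therefore lowers the rank from order $d/\varepsilon^2$ to order $d/\varepsilon$.

### 4.2 Comparison with other formats

In any format, core $k$ has $n_kc_G(\{k\})$ entries. The singletons in (2) give $\sum_k1/c_G(\{k\})\le C\tau$. For equal mode sizes $n$, Cauchy–Schwarz shows that the cores have at least $c\,nd^2/\tau$ entries in total. The rank-one format with $m_k=\lceil Cd/\tau\rceil$ attains this order by Theorem 7. The format of [10] thus has the smallest order of storage among all formats (3), at the price of an exponential embedding dimension.

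Passing to sums of Kronecker products does not remove this price cheaply. For a sum of $s$ such products with output sizes $m_k$, we have $c_G(S)\le s\prod_{k\in S}m_k$. Since $b_T(S)\le2|S|$, Theorem 5 gives

$$s\ge\frac1{C_0\tau}\bigg[\prod_{k=1}^d\Big(1+\frac1{576\,m_k}\Big)-1\bigg].$$

In particular, $M\le2^{d/2}$ forces $s$ to be exponential in $d$.

## 5 Conclusion

The accuracy of a tensor network random projection is governed by a single sum over cuts. Inequality (2) bounds this sum for every distribution, and independent cores attain the bound after a constant-factor enlargement along a tree. The preference for Rademacher cores in [10] therefore holds against all competitors at fixed confidence, and for TT matrices it holds within the same format.

The results have three limits. They assume $\sum_k1/n_k\le\tau$, and Theorem 6 assumes that each core carries an input mode, although Theorem 5 does not. The lower bound applies to the two-sided JL property for every $\delta\le1/100$, but the constructions match it for arbitrary $\delta$ only in the lower tail; the optimal upper tail in a general format remains open. Finally, the constants are large and have not been optimized.

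## Appendix A. Example showing that the factor $24^{-b_T(S)}$ cannot be dropped

Let $\Omega$ have $m=\lceil1.9^d\rceil$ independent rows $m^{-1/2}(g_1\otimes\dots\otimes g_d)^{\mathsf T}$ with standard complex Gaussian factors. Let $R$ be the real matrix obtained by stacking $\operatorname{Re}\Omega$ and $\operatorname{Im}\Omega$.

For a real unit vector $x$, the quantity $\|Rx\|_2^2$ is the average of $m$ independent copies of a variable $Y\ge0$ with mean one. Jensen's inequality gives $\mathbb E\|Ag\|_2^3\le\Gamma(5/2)\|A\|_F^3$ for every matrix $A$. Applying this to each mode yields $\mathbb EY^{3/2}\le(9\pi/16)^{d/2}$.

The von Bahr–Esseen inequality [22] states that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centered variables and $1\le p\le2$. Since $9\pi/16<1.9$, it gives

$$\mathbb E\big|\|Rx\|_2^2-1\big|^{3/2}\le4m^{-1/2}(9\pi/16)^{d/2}\longrightarrow0.$$

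So $R$ is $(1/4,1/100)$-JL for large $d$, whatever the mode sizes.

Up to an invertible map on the output, $R$ is the stack of $\Omega$ and $\bar\Omega$, which is a sum of $2m$ rank-one tensors. Hence

$$\sum_{S\ne\emptyset}\frac1{\operatorname{rank}\mathcal R_{[S]}}\ge\frac{2^d-1}{2m}\longrightarrow\infty.$$

The variance on a rank-one unit input is $(2^d-1)/m$, which also diverges.
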